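# Logit Adjustment through a Narrow Last Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Logit adjustment is Fisher consistent for the balanced error when the logits are unconstrained. A network with $L$ labels, however, often computes its logits from fewer than $L$ features. In this paper, we study what remains of the guarantee, given infinite data, arbitrary features and global optimisation. Let $\kappa$ be the ratio of the arithmetic to the harmonic mean of the class priors. We show that the excess balanced error of logit adjustment, averaged over the last-layer widths $1,\dots,D$, is at most $\min\{1,4\sqrt{\kappa\log L/D}\}$. Our main result is a worst-case lower bound that matches this up to a constant, for $\kappa\ge2$, large $L$, and $2\le D\le L^{1-\beta}$ with $\beta>0$ fixed. In particular, for step-shaped priors with a large imbalance ratio $\rho\le L^{1-\beta}$, the Bayes balanced error can be near $0$ while logit adjustment has balanced error near $1$ at every width from $2$ up to order $\rho\log L$. Tuning the post-hoc scaling parameter does not help. By contrast, the equally consistent balanced loss can fail at only $O(\log L)$ widths.

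## 1 Introduction

Classification tasks with many labels are usually *long-tailed*: a few labels account for most of the data. Performance is then commonly measured by the *balanced error*, which counts every label equally. A standard way to target this measure is *logit adjustment*, which offsets the logits by the log class priors, either in the loss or after training.

Menon et al. (2021) justify the technique by Fisher consistency. Their Theorem 1 gives a family of consistent losses, which includes both the logit adjusted loss and the classical balanced (inverse-frequency weighted) loss. The proof lets each instance receive an arbitrary vector of logits. A network whose last layer has width $d<L-1$ cannot do this, however rich its features are. This situation is common, and it covers two of their four benchmarks. CIFAR-100 with a ResNet-32 has $d=64$ and $L=100$, and iNaturalist with a ResNet-50 has $d=2048$ and $L=8142$.

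In this paper, we determine how far the guarantee extends to such models. The answer separates losses that consistency cannot tell apart. Roughly, a last layer of width $D$ can lose a set of labels whose total weight in the loss is of order $\log L/D$. Under logit adjustment, the weight of a label is its frequency, so this set may contain nearly all the labels.

Our contributions are as follows.

(i) We bound the excess balanced error of every loss in the consistent family, on average over the width and for every distribution (§3).

(ii) We prove a worst-case lower bound of the same order for logit adjustment, when $\kappa\ge2$, $L$ is large and $2\le D\le L^{1-\beta}$. It holds on a single distribution at all widths $2,\dots,D$ (§4).

(iii) We show that at a prescribed width, and under somewhat heavier imbalance, no retraining of the linear classifier can recover the tail (§5).

| Method | Consistent with free logits? | Worst-case number of bad widths | Reference |
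|---|---|---|---|
| Logit adjusted loss | ✓ | $\Theta(\rho\log L)$ | Theorem 2, Corollary 5 |
| Post-hoc adjustment, best $\tau$ | ✓ | $\Theta(\rho\log L)$ | Theorem 2, Corollary 5 |
| Balanced loss | ✓ | $O(\log L)$ | Theorem 2 |

*Table 1. Comparison under the step-shaped priors of Corollary 5, with large imbalance ratio $\rho\le L^{1-\beta}$. A width is bad if the excess balanced error exceeds a fixed small constant.*

## 2 Problem setup and related work

Let the labels be $[L]=\{1,\dots,L\}$, with priors $\pi_y>0$ and class-conditional distributions $P_y$ on $\mathcal X$. A scorer $f\colon\mathcal X\to\mathbb R^L$ predicts $\hat y(x)=\operatorname{argmax}_y f_y(x)$, with ties going to the smallest index. Its balanced error is
$$\mathrm{BER}(f)=\frac1L\sum_y P_y(\hat y\ne y).$$
Its *balanced accuracy* is $1-\mathrm{BER}(f)$. Its *regret* $\mathrm{reg}(f)$ is $\mathrm{BER}(f)$ minus the Bayes (smallest possible) balanced error. Logarithms are natural.

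**The consistent losses.** For a positive probability vector $\delta$, let
$$\ell_\delta(y,f)=\frac{\delta_y}{\pi_y}\log\Big[1+\sum_{y'\ne y}\frac{\delta_{y'}}{\delta_y}\,e^{f_{y'}-f_y}\Big].\tag{1}$$
Up to scale, these are the losses of Menon et al. (2021, Theorem 1). We call $\delta_y$ the *weight* of label $y$. The choice $\delta=\pi$ gives the logit adjusted loss, and uniform $\delta$ gives the balanced loss. Write $R(f)$ for the expected loss, and put
$$\kappa(\delta)=\frac1{L^2}\sum_y\frac1{\delta_y}.$$
Then $1\le\kappa(\delta)\le\max_y\delta_y/\min_y\delta_y$.

**Models of width $d$.** Let $\mathcal F_d$ consist of the scorers $f_y(x)=w_y^\top\Phi(x)+b_y$. Here $\Phi\colon\mathcal X\to\mathbb R^d$ is any measurable map, and $w_y,b_y$ are unrestricted. Put $R_d=\inf_{\mathcal F_d}R$, so that $0\le R_d\le R(0)\le\log L$.

The infimum need not be attained. Call $f\in\mathcal F_d$ a *$\zeta$-minimiser* if $R(f)\le R_d+\zeta$. We say that *near-minimisers* have a property if, for some $\zeta>0$, all $\zeta$-minimisers have it. Let $\overline{\mathrm{reg}}_d$ and $\underline{\mathrm{reg}}_d$ be the limits, as $\zeta\downarrow0$, of the supremum and the infimum of the regret over $\zeta$-minimisers.

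Since the biases are free, $g$ minimises the ordinary softmax cross-entropy over $\mathcal F_d$ exactly when $g-\log\pi$ minimises the logit adjusted loss. The same holds for $\zeta$-minimisers. Thus the case $\delta=\pi$ also covers *post-hoc adjustment*, which predicts with $g-\tau\log\pi$, at $\tau=1$.

**Narrow output layers.** The rank constraint on the logits is known as the softmax bottleneck (Yang et al., 2018; Ganea et al., 2019). It does not restrict which classifiers can be expressed (cf. Godey and Artzi, 2026). Indeed, if $y^*$ is a Bayes classifier, then $f_y=2y\,y^*(x)-y^2$ lies in $\mathcal F_1$ and has zero regret. Our question is which scorer the loss selects.

Ramaswamy and Agarwal (2016) show that a fixed convex surrogate needs dimension $L-1$ to be exactly consistent for classification. Zhang and Scott (2025) bound the regret of the squared loss by the coherence of the label embedding, which is $O(\sqrt{\log L/d})$ for a random embedding.

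**Restricted models under imbalance.** The closest work on logit adjustment is by Cortes et al. (2025). They prove regret bounds for hypothesis classes with unrestricted scores. They also give a binary example in which the logit adjusted loss is suboptimal over norm-constrained linear models. Fang et al. (2021) show that norm constraints make the weight vectors of rare classes collapse together under heavy imbalance.

**Limitations of existing analyses.** The bounds of Cortes et al. (2025) contain an approximation term, which a bottleneck can keep large. Coherence bounds do not control the coherence of learned weights. The negative results above rely on fixed weights or on norm constraints. To our knowledge, no earlier result gives the dependence of the regret on width and imbalance when both $\Phi$ and the last layer are learned.

## 3 Logit adjustment at finite width: a statistical view

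We first rewrite the risk as a sum over labels. Let $\mu=\sum_y\delta_yP_y$ and $r_y=dP_y/d\mu$. Unless stated otherwise, $\mathbb E$ denotes expectation under $\mu$. The balanced accuracy of $f$ equals $\frac1L\mathbb E\,r_{\hat y}$.

Call $\theta\colon\mathcal X\to\mathbb R^L$ *admissible at width $d$* if $\theta_y(x)=f_y(x)+a(x)$ for some $f\in\mathcal F_d$ and some scalar function $a$. Define
$$J(\theta)=\sum_y\delta_y\,\mathbb E\big[r_y\theta_y-e^{\theta_y}+1\big],\qquad \theta^f_y=f_y-\log\sum_{y'}\delta_{y'}e^{f_{y'}}.\tag{2}$$
The next lemma is the usual multinomial–Poisson transformation (Baker, 1994).

**Lemma 1.** *(a) We have $J(f+a)\le R(0)-R(f)$, with equality for $\theta^f$. Hence the supremum of $J$ at width $d$ is $R(0)-R_d$.*

*(b) Let $J(\theta)$ be finite and $m_y=\mathbb Ee^{\theta_y}$. Subtracting $\log m_y$ from $\theta_y$ raises $J$ by $\delta_y(m_y-1-\log m_y)\ge0$. Hence, if $J(\theta)$ is within $\zeta$ of its supremum, then $m_y\to1$ as $\zeta\to0$, uniformly over such $\theta$.*

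We may regard $\hat r_y=e^{\theta^f_y}$ as an estimate of $r_y$. Since $\hat y$ maximises $\hat r_y$,
$$\mathrm{reg}(f)=\frac1L\,\mathbb E\big[\max_y r_y-r_{\hat y}\big]\le\frac2L\,\mathbb E\|r-\hat r\|_\infty.\tag{3}$$
If the right side is large, then a single extra feature lowers the risk appreciably. The risk can fall by at most $\log L$ in total, so this cannot happen at many widths.

**Theorem 2.** *For every $\delta$, every distribution and every $d\ge1$,*
$$\overline{\mathrm{reg}}_d^{\,2}\le16\,\kappa(\delta)\,(R_d-R_{d+1}).$$
*Consequently, for every $D\ge1$,*
$$\sum_{d\ge1}\overline{\mathrm{reg}}_d^{\,2}\le16\,\kappa(\delta)\log L,\qquad \frac1D\sum_{d=1}^D\overline{\mathrm{reg}}_d\le4\sqrt{\frac{\kappa(\delta)\log L}{D}}.$$

Thus at most $16\kappa(\delta)\log L/\varepsilon^2$ widths have regret above $\varepsilon$. The theorem does not say which widths these are. The device of telescoping over model sizes comes from Błasiok et al. (2023), who use it for multicalibration. Our extra feature uses random signs on the labels, as in boosting with output codes (Schapire, 1997).

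## 4 A matching lower bound

The guarantee in Theorem 2 is weaker for logit adjustment than for the balanced loss, by a factor $\kappa(\pi)$ in the width. We now show that both this factor and the logarithm are necessary.

### 4.1 Losing a set of small total weight

**Theorem 3.** *For all $\alpha,\beta\in(0,1)$ there are $c\in(0,1/4]$ and $L_0$ with the following property. Let $L\ge L_0$, let $D\ge\log L$ be an integer, and suppose $\max_y\delta_y\le L^{-\beta}/D$. Let $\mathcal T$ be a set of $T\ge L^\beta$ labels whose weights are within a factor $1/\beta$ of each other, with*
$$\sum_{y\in\mathcal T}\delta_y\le\frac{c\log L}{D}.$$
*Then there are class-conditional distributions on a finite set such that:*

*(a) the Bayes balanced accuracy is at least $(1-\alpha)T/L$;*

*(b) at every width $2\le d\le D$, near-minimisers $f$ have balanced accuracy at most $\alpha T/L$.*

*Suppose also that the labels in $\mathcal T$ have a common weight, shared by at least $L^{\beta/2}$ other labels. Then the distributions can be chosen so that (b) also holds for every scorer $f_y+h(\delta_y)$, where $f$ is a near-minimiser and $h$ is any real function.*

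The difficulty is that minimising $R$ over $\mathcal F_d$ is a non-convex problem with no explicit solution. The proof therefore uses an exchange argument.

We divide part of the labels outside $\mathcal T$ into many independent groups. Each group poses a smaller and slightly less noisy copy of the task posed by $\mathcal T$, and carries more weight. A volume argument shows that some group is barely learned. If the model were confident on $\mathcal T$, we could redirect whatever it does for $\mathcal T$ to that group, and so lower the risk. The model is therefore not confident on $\mathcal T$. One further group, the *decoy*, is easy and is necessarily learned, so its logits exceed those of the correct tail labels.

### 4.2 Comparison to the upper bound

Theorems 2 and 3 determine the worst-case regret up to a constant, both for a typical width and for the best width in $\{2,\dots,D\}$.

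**Corollary 4.** *Fix $\beta\in(0,1)$. Let $L$ be sufficiently large in terms of $\beta$, let $2\le D\le L^{1-\beta}$, and let $k\ge2$. For the logit adjusted loss, both*
$$\sup\ \min_{2\le d\le D}\underline{\mathrm{reg}}_d\qquad\text{and}\qquad\sup\ \frac1D\sum_{d=1}^D\overline{\mathrm{reg}}_d$$
*are of order $\min\{1,\sqrt{k\log L/D}\}$. The suprema run over all distributions with $\kappa(\pi)\le k$, and the implied constants depend only on $\beta$.*

For the step-shaped priors used in long-tail benchmarks, the failure can be almost total.

**Corollary 5.** *Fix $\alpha\in(0,1/4)$ and $\beta\in(0,1)$. There are $c',C>0$ such that the following holds for all large $L$ and all $C\le\rho\le L^{1-\beta}$. Let $\lceil\alpha L\rceil$ labels each be $\rho$ times as frequent as each of the remaining labels. Then there are class-conditional distributions with Bayes balanced error at most $2\alpha$ on which, at every width*
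$$2\le d\le c'\rho\log L,$$
*near-minimisers of the logit adjusted loss have balanced error at least $1-\alpha$. So does the post-hoc adjustment, with any $\tau$, of near-minimisers of the ordinary cross-entropy.*

With these priors, Theorem 2 allows at most $16\rho\log L/\alpha^2$ widths with regret above $\alpha$ for logit adjustment. For the balanced loss it allows only $16\log L/\alpha^2$. This gives Table 1.

## 5 Retraining the classifier

### 5.1 The representation can be at fault

A popular alternative to offsetting the logits is to keep $\Phi$ and refit the whole last layer (Kang et al., 2020). Menon et al. (2021) view the success of post-hoc adjustment as evidence for such decoupling. We now show that decoupling also has a worst-case limit.

**Theorem 6.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $D\ge1$ and $\max_y\delta_y\le1/(4(D+1))$. Let $\mathcal T$ be any set of $T\ge1/c$ labels with total weight at most $c/(D\log L)$. Then there are class-conditional distributions such that:*

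*(a) the Bayes balanced accuracy is at least $T/L$;*

*(b) if $\Phi$ is the representation of a near-minimiser at width $D$, then every scorer that is affine in $\Phi$ has balanced accuracy at most $\alpha T/L$.*

This covers arbitrary offsets, weight normalisation, and retraining of the linear classifier on balanced data. Compared with Theorem 3, it concerns a single width, and it needs the tail to be lighter by a factor of order $\log^2L$. On the other hand, it allows $D$ to be proportional to $L$.

### 5.2 Discussion and extensions

The dependence on $\kappa$ arises from *learning* the last layer. It disappears if the weight vectors are frozen, an option considered by Hoffer et al. (2018), provided they are scaled suitably. The following adapts the coherence argument of Zhang and Scott (2025).

**Proposition 7.** *For every $L\ge2$, $D\ge1$ and $\delta$, there are vectors $w_y\in\mathbb R^D$ with $\|w_y\|_2=1/\delta_y$ such that the following holds for every distribution. If $R$ is minimised to within $\zeta$ over $\Phi$ and $b$ only, then the regret is at most $8\sqrt{\log L/D}+o(1)$ as $\zeta\to0$.*

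All our results concern the population risk and worst-case distributions. The constants in the lower bounds are small, and we make no claim about any particular benchmark. Nor do we address the finite-sample variance of the balanced loss, or the conditioning of Proposition 7. Finally, Corollary 4 assumes $k\ge2$. We have not shown that the rate $\sqrt{\log L/D}$ is tight for exactly uniform weights.

## Appendix A: Proofs of results in body

Throughout, $\psi(z)=e^z-1-z\ge0$. The notation $o(1)$ refers to $\zeta\to0$ with the distribution fixed, uniformly over $\zeta$-minimisers.

We twice use *greedy partitioning*, in which each label in turn joins the currently lightest part. The resulting parts differ in weight by at most $\max_y\delta_y$.

### A.1 Proof of Lemma 1

Since $\sum_y\delta_yr_y=1$, the integrand of $J(f+a)$ is
$$\sum_y\delta_yr_yf_y+a+1-e^a\sum_y\delta_ye^{f_y}.$$
It is maximised at $a=-\log\sum_y\delta_ye^{f_y}$. There its expectation is $\sum_y\delta_y\mathbb E[r_y\theta^f_y]=R(0)-R(f)$. This proves (a).

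The formula in (b) follows from $\mathbb Er_y=1$. The function $m-1-\log m$ tends to zero only as $m\to1$, which gives the last claim. ∎

### A.2 Proof of Theorem 2

Let $f$ be a $\zeta$-minimiser at width $d$, and put $m=\max\{1,\max_y\mathbb E\hat r_y\}$. By Lemma 1(b), $m=1+o(1)$.

Let $k(x)$ be the first label maximising $|r_y(x)-\hat r_y(x)|$, and let $s(x)\in\{\pm1\}$ be the sign of $r_y(x)-\hat r_y(x)$ at that label. Put
$$e_y=\mathbb E\big[|r_y-\hat r_y|\,\mathbf 1\{k(x)=y\}\big]\le2m,\qquad v_y=\frac{e_y}{2m}\in[0,1].$$

Draw independent uniform signs $\sigma_y$, and set $z_y(x)=\sigma_yv_y\cdot\sigma_{k(x)}s(x)$. This is a function of $y$ times a function of $x$, so $\theta^f+z$ is admissible at width $d+1$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$J(\theta^f+z)-J(\theta^f)\ge\sum_y\delta_y\,\mathbb E\big[(r_y-\hat r_y)z_y-\hat r_yv_y^2\big].$$

The average of $z_y(x)$ over the signs is $v_ys(x)\mathbf 1\{k(x)=y\}$. So the average of the right side is at least
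$$\sum_y\delta_y(v_ye_y-mv_y^2)=m\sum_y\delta_yv_y^2.$$
By Lemma 1(a), the left side is at most $R_d-R_{d+1}+\zeta$ for every choice of signs. Now (3) and Cauchy–Schwarz give
$$\mathrm{reg}(f)\le\frac2L\sum_ye_y=\frac{4m}L\sum_yv_y\le4m\sqrt{\kappa(\delta)\sum_y\delta_yv_y^2}\le4\sqrt{m\,\kappa(\delta)\,(R_d-R_{d+1}+\zeta)}.$$
Letting $\zeta\to0$ proves the first claim. The other two follow by telescoping and Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 3

We first choose $\eta\in(0,1/2]$ small in terms of $\alpha,\beta$, then $L_0$ large, and finally $\zeta$ small. Constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$. Set
$$c=\frac{\eta^3}2,\qquad n=\Big\lceil\frac D{\eta^2\log L}\Big\rceil\le\frac{2D}{\eta^2\log L},\qquad K=\lceil L^{\beta/2}\rceil,\qquad p=\frac{\alpha\beta}4.$$
The total weight $\lambda_0$ of $\mathcal T$ is then at most $\eta/n$. For large $L$, we also have $\max_y\delta_y\le1/(8nK)$.

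**The construction.** Greedily partition the labels outside $\mathcal T$ into $2nK$ parts. Each part has weight in $[1/(8nK),1/(nK)]$. We form *groups*, each consisting of *blocks* of labels.

- The *head groups* $\mathcal Y_1,\dots,\mathcal Y_n$ use half of the parts. Each has $K$ blocks, and each block is one part.
- The *decoy group* $\mathcal Y_*$ uses the other half. It has $K$ blocks, each a union of $n$ parts.
- The *tail group* $\mathcal Y_0$ has the single labels of $\mathcal T$ as its blocks.

Under the additional hypothesis of the theorem, we begin the greedy partition with $K$ labels that have the common tail weight. They go to distinct parts, and we arrange that one of them lies in each decoy block. We call these labels *planted*.

Let $\lambda_j$ be the weight of group $j$. For a block $y\in\mathcal Y_j$, write $\delta_y$ for its total weight and put $q_y=\delta_y/\lambda_j$. Then
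$$\lambda_*\ge\tfrac18,\qquad \tfrac1{8n}\le\lambda_j\le\tfrac1n\quad\text{and}\quad\lambda_0\le8\eta\lambda_j\qquad(1\le j\le n).$$
Moreover, $1/(8K)\le q_y\le8/K$ outside the tail, and $q_y\ge\beta/T$ in the tail.

An instance is a tuple $x=(x_0,x_1,\dots,x_n,x_*)$ with $x_j\in\mathcal Y_j$. Let $\mu$ make the coordinates independent, with $\mu(x_j=y)=q_y$. Every label in a block $y\in\mathcal Y_j$ has the following class-conditional density with respect to $\mu$:
$$r_y(x)=1-\epsilon_j+\epsilon_j\frac{\mathbf 1\{x_j=y\}}{q_y},$$
where
$$\epsilon_0=1-\alpha,\qquad\epsilon_1=\dots=\epsilon_n=\epsilon:=1-\frac\alpha2,\qquad\epsilon_*=1.$$
In each group, $\sum_{y\in\mathcal Y_j}q_yr_y=1$. So $\mu$ is indeed the mixture defined in §3.

Predicting $x_0$ has balanced accuracy $\frac1L\mathbb Er_{x_0}\ge(1-\alpha)T/L$, which proves (a). Every other label has density at most $8K$ at $x$, and $r_{x_0}\le T/\beta$. Hence any classifier has balanced accuracy at most
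$$\frac1L\Big(8K+\frac T\beta\,\mu(\hat y=x_0)\Big).$$
For large $L$, we have $8K\le\alpha T/2$. It therefore suffices to prove that $\mu(\hat y=x_0)\le2p$.

**Step 1: reduction to blocks.** Fix $2\le d\le D$ and a $\zeta$-minimiser $f$. Replace $\theta^f$ on each block by its $\delta$-weighted average $\bar\theta$ over that block. This preserves admissibility, and by convexity of the exponential it does not lower $J$. Then put $\theta_y=\bar\theta_y-\log\mathbb Ee^{\bar\theta_y}$.

By Lemma 1, $\theta$ is admissible, $J(\theta)$ is within $\zeta$ of the supremum, and
$$\theta_y=\bar\theta_y+o(1),\qquad\mathbb Ee^{\theta_y}=1.$$
Until Step 6, we treat each block as a single label. For each group, define
$$S_j=\mathbb E\,\theta_{x_j}(x),\qquad N_j=\sum_{y\in\mathcal Y_j}q_y\,\mathbb E\theta_y,\qquad Z_j=\sum_{y\in\mathcal Y_j}q_y\,\mathbb Ee^{\theta_y}.$$
Then
$$J(\theta)=\sum_j\lambda_jG_j,\qquad G_j=\epsilon_jS_j+(1-\epsilon_j)N_j+1-Z_j.\tag{4}$$
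This formula holds for any logits that are constant on blocks. For our $\theta$, we have $Z_j=1$, and Jensen's inequality gives $N_j\le0$.

Let $H_j$ be the entropy of $x_j$, and put $X_j=\log(1/q_{x_j})-\theta_{x_j}(x)$. Then
$$\mathbb Ee^{-X_j}=\sum_{y\in\mathcal Y_j}q_y\,\mathbb E\big[\mathbf 1\{x_j=y\}e^{\theta_y}\big]\le1.\tag{5}$$
By Jensen's inequality, $H_j-S_j=\mathbb EX_j\ge0$, and so $G_j\le H_j$. In particular, $G_0\le\log L$.

**Step 2: the head groups cannot all be learned.** We claim that for every $t\in[0,1-\alpha/4]$,
$$\sum_{j=1}^n\lambda_j\big[tS_j+(1-t)N_j\big]\le O(\eta\log L).\tag{6}$$

The restrictions of the vectors $\theta(x)$ to the head groups lie in a linear space $V$ of dimension $k$, where $1\le k\le D+2$. For $v\in V$, let
$$g(v,x)=\sum_{j=1}^nn\lambda_j\big[v_{x_j}+1-z_j(v)\big],\qquad z_j(v)=\sum_{y\in\mathcal Y_j}q_ye^{v_y}.$$
This is concave in $v$ and vanishes at $v=0$. It is at most $n\log(8K)$, because $s+1-qe^s\le\log(1/q)$ for all real $s$. For fixed $v$, independence and Jensen's inequality (using $n\lambda_j\le1$) give
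$$\mathbb Ee^{g(v,x)}\le\prod_{j=1}^n\big(z_je^{1-z_j}\big)^{n\lambda_j}\le1.\tag{7}$$

Put
$$\bar g(v)=\mathbb Eg(v,x)=-\sum_{j=1}^nn\lambda_j\sum_{y\in\mathcal Y_j}q_y\psi(v_y)\le0,\qquad B=\frac{4n}\alpha\log(8K).$$
The set $\mathcal C=\{v\in V:\bar g(v)\ge-B\}$ is compact and convex, and it contains a neighbourhood of $0$ in $V$. Let $M(x)=\max_{v\in\mathcal C}g(v,x)\ge0$. For every $v\in V$,
$$t\,g(v,x)+(1-t)\,\bar g(v)\le M(x).$$
This is clear for $v\in\mathcal C$. For $v\notin\mathcal C$, the left side is at most $n\log(8K)-\alpha B/4=0$. Substituting $v=\theta(x)$ and taking expectations, we see that the left side of (6) is at most $\mathbb EM/n$.

We bound $\mathbb EM$ by the volume argument of Blum and Kalai (1999). Let $U$ be uniform on $\mathcal C$, and let $v^*$ attain $M(x)$. The set $(1-\eta)v^*+\eta\,\mathcal C$ lies in $\mathcal C$ and has relative volume $\eta^k$. By concavity and Jensen's inequality,
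$$\mathbb E_Ue^{g(U,x)}\ge\eta^k\,\mathbb E_Ue^{g((1-\eta)v^*+\eta U,\,x)}\ge\eta^k\exp\big((1-\eta)M(x)+\eta\,\mathbb E_Ug(U,x)\big).$$
Take logarithms and average over $x$. By (7) and Jensen's inequality, the left side becomes at most $0$. Since $\bar g(U)\ge-B$,
$$(1-\eta)\,\mathbb EM\le k\log(1/\eta)+\eta B.$$
Finally, $k\le3D\le3\eta^2n\log L$. Hence $\mathbb EM=O(\eta n\log L)$, which proves (6).

**Step 3: consequences of optimality.** Identify $\mathcal Y_*$ with $[K]$. Consider the logits equal to $\log(1/q_y)-A(y-x_*)^2$ on the decoy group and to $0$ elsewhere. They use only the two features $x_*$ and $x_*^2$, so they are admissible. As $A\to\infty$, their value of $J$ tends to $\lambda_*H_*$. Comparing with $\theta$, and using $\lambda_0G_0\le\eta\log L$, we get
$$0\le\lambda_*(H_*-G_*)\le\sum_{j=1}^n\lambda_jG_j+\eta\log L+\zeta.\tag{8}$$
We draw three conclusions.

*The decoy is learned.* By (8), and by (6) with $t=\epsilon$, we have $\mathbb EX_*=H_*-G_*=O(\eta\log L)$. Since $\max\{X,0\}\le X+e^{-X}$, inequality (5) and Markov's inequality give $\mu(X_*>\frac13\log K)=O(\eta)$. As $\log(1/q_{x_*})\ge\log(K/8)$, for large $L$ this yields
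$$\mu\big(\theta_{x_*}(x)<\tfrac12\log K+1\big)=O(\eta).\tag{9}$$

*Some head group is barely learned.* The head groups have total weight at least $1/8$. By (6) with $t=\epsilon$, there is $i\in[n]$ with
$$G_i\le O(\eta\log L).\tag{10}$$

*Some logit is not very negative on average.* Put $S=\sum_{j=1}^n\lambda_jS_j$, $N=\sum_{j=1}^n\lambda_jN_j$ and $t=1-\alpha/4$. By (8) and (6),
$$\epsilon S+(1-\epsilon)N\ge-O(\eta\log L),\qquad tS+(1-t)N\le O(\eta\log L).$$
Multiply the first inequality by $t$ and the second by $\epsilon$, and subtract. This gives $(t-\epsilon)N\ge-O(\eta\log L)$, where $t-\epsilon=\alpha/4$. Hence some head block $o$ satisfies
$$\mathbb E\theta_o\ge-O(\eta\log L).\tag{11}$$
Replacing every tail logit by $\theta_o$ is admissible, and it changes $G_0$ to $\mathbb E\theta_o$. Therefore
$$G_0\ge\mathbb E\theta_o-o(1).\tag{12}$$

**Step 4: confident tail logits carry signal.** Suppose, for a contradiction, that
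$$\mu\big(\theta_{x_0}(x)\ge\tfrac12\log K\big)\ge p.\tag{13}$$
Obtain $x'$ from $x\sim\mu$ by resampling the coordinate $x_0$ independently. Put
$$Y=\theta_{x_0}(x)+\theta_{x_0'}(x')-\theta_{x_0}(x')-\theta_{x_0'}(x),$$
so that $\mathbb EY=2(S_0-N_0)$.

We first show that $Y\ge-o(1)$ everywhere. Let $J_x(v)=\sum_y\delta_y(r_y(x)v_y-e^{v_y}+1)$. The features are unrestricted, so replacing $\theta(x)$ by $\theta(x')$ at the single point $x$ is admissible. Hence
$$J_x(\theta(x))\ge J_x(\theta(x'))-\zeta/\mu(x).$$
Add this to the same inequality with $x$ and $x'$ exchanged. The exponential terms cancel, and what remains is $\epsilon_0\lambda_0Y\ge-\zeta/\mu(x)-\zeta/\mu(x')$. As $\mathcal X$ is finite and $\mu$ has full support, $Y\ge-o(1)$.

Given the other coordinates, $\theta_{x_0}(x)$ and $\theta_{x_0'}(x')$ are independent and identically distributed. By (13) and Jensen's inequality, both are at least $\frac12\log K$ with probability at least $p^2$.

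Also, $\mathbb Ee^{\theta_{x_0'}(x)}=\mathbb Ee^{\theta_{x_0}(x')}=Z_0=1$. So each of these two logits exceeds $\frac14\log K$ with probability at most $K^{-1/4}$.

Thus $Y\ge\frac12\log K$ with probability at least $p^2-2K^{-1/4}$. For large $L$ and small $\zeta$, it follows that
$$S_0-N_0\ge\frac{p^2}8\log K.\tag{14}$$

**Step 5: the exchange.** Let $i$ be the group in (10). Draw a block $s\in\mathcal Y_i$ and, for each $y\in\mathcal Y_i$, a tail label $\iota(y)\in\mathcal Y_0$. All draws are independent and follow $q$.

Given $x$, define $\tilde x$ by $\tilde x_0=\iota(x_i)$ and $\tilde x_i=s$, leaving the other coordinates unchanged. With $\gamma=\beta/2$, put
$$\theta'_y(x)=\begin{cases}\gamma\,\theta_{\iota(y)}(\tilde x)+(1-\gamma)\,\theta_o(\tilde x),&y\in\mathcal Y_i,\\ \theta_o(\tilde x),&y\in\mathcal Y_0,\\ \theta_y(\tilde x),&\text{otherwise.}\end{cases}$$
For each draw, every coordinate of $\theta'(x)$ is a fixed convex combination of coordinates of $\theta(\tilde x)$. So $\theta'$ is admissible at width $d$, with features $\Phi(\tilde x)$.

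Let primes denote the quantities in (4) for $\theta'$, averaged over the draws. Jointly over $x$ and the draws, $\tilde x$ has law $\mu$. Hence $G'_j=G_j$ for $j\notin\{0,i\}$, and $G'_0=\mathbb E\theta_o$.

For group $i$, let $y\sim q$ on $\mathcal Y_i$ be independent of everything else. Conditionally on $(y,x_i)$, the instance $\tilde x$ still has law $\mu$. There are two cases.

- If $y=x_i$, which has probability at most $8/K$, then $\iota(y)=\tilde x_0$.
- If $y\ne x_i$, then $\iota(y)$ has law $q$ and is independent of $\tilde x$.

Since $S_0\ge N_0$ by (14), this gives
$$S'_i=\gamma S_0+(1-\gamma)\,\mathbb E\theta_o,\qquad N'_i\ge\gamma N_0+(1-\gamma)\,\mathbb E\theta_o.$$

We bound $Z_i'$ by Hölder's inequality. When $y\ne x_i$, the conditional mean of $e^{\theta'_y(x)}$ is at most $1$. When $y=x_i$, it is at most
$$\big(\mathbb Ee^{\theta_{x_0}(x)}\big)^\gamma\le\Big(\sum_{y'\in\mathcal Y_0}\mathbb Ee^{\theta_{y'}}\Big)^\gamma=T^\gamma\le K.$$
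Hence $Z'_i\le9$.

Since $\epsilon-\epsilon_0=\alpha/2$, we obtain
$$G'_i\ge\gamma G_0+\frac{\gamma\alpha}2(S_0-N_0)+(1-\gamma)\,\mathbb E\theta_o-8\ge(c_1-O(\eta))\log L-9,$$
where $c_1=\alpha\beta^2p^2/64$. The last step uses (11), (12) and (14).

Now combine this with (10), (11), $G_0\le\log L$ and $\lambda_0\le8\eta\lambda_i$. The average of $J(\theta')-J(\theta)$ over the draws is
$$\lambda_i(G'_i-G_i)+\lambda_0(\mathbb E\theta_o-G_0)\ge\lambda_i\big[(c_1-O(\eta))\log L-9\big].$$
For small $\eta$ and large $L$, this is at least $\lambda_i\ge1/(8n)$. When $\zeta<1/(8n)$, some draw therefore takes $J$ above its supremum. This is impossible, so (13) is false.

**Step 6: conclusion.** Suppose that $f$ predicts $x_0$ at $x$, and that $\theta_{x_*}(x)\ge\frac12\log K+1$. The largest logit is at least any block average, so
$$\theta_{x_0}(x)\ge\theta_{x_*}(x)-o(1)\ge\tfrac12\log K.\tag{15}$$
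By (9) and the failure of (13), $\mu(\hat y=x_0)\le p+O(\eta)\le2p$. This proves (b).

For the final assertion, suppose instead that the scorer $f_y+h(\delta_y)$ predicts $x_0$. Then $f_{x_0}(x)$ is at least the logit of the planted label in block $x_*$, because the two labels receive the same offset.

The averaging in Step 1 raised $J$ by
$$\sum_{\text{blocks }\mathcal B}\ \sum_{y\in\mathcal B}\delta_y\,\mathbb E\big[e^{\bar\theta_{\mathcal B}}\,\psi(\theta^f_y-\bar\theta_{\mathcal B})\big],$$
and this is at most $\zeta$. So wherever $\bar\theta_{\mathcal B}(x)\ge0$, every label $y\in\mathcal B$ has $\theta^f_y(x)=\bar\theta_{\mathcal B}(x)+o(1)$. Applying this to the planted label gives (15) again, uniformly in $h$. The same bound on $\mu(\hat y=x_0)$ follows. ∎

### A.4 Proof of Corollary 4

The first quantity is at most twice the second. Theorem 2 bounds the second, and regret is always at most $1$. It remains to bound the first quantity from below.

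Take $c$ from Theorem 3 with parameters $(1/4,\beta/2)$, and put
$$D'=\max\{D,\lceil\log L\rceil\},\qquad\lambda=\frac{c\log L}{D'}\le\frac14,\qquad T=\Big\lfloor\frac L2\min\{1,\sqrt{k\lambda}\}\Big\rfloor.$$
Give $T$ labels the prior $\lambda/T$, and share the remaining mass equally among the others. Then
$$\kappa(\pi)=\frac{T^2}{L^2\lambda}+\frac{(L-T)^2}{L^2(1-\lambda)}\le\frac k4+\frac43\le k.$$

For large $L$, we have $T\ge L\sqrt\lambda/4\ge\sqrt L$. It follows that $\max_y\pi_y\le2/L\le L^{-\beta/2}/D'$. Theorem 3 therefore applies with $D'$. At every width $2\le d\le D$, it gives regret at least $T/(2L)$, which has the required order. ∎

### A.5 Proof of Corollary 5

Take $c$ from Theorem 3 with parameters $(\alpha,\beta/2)$. Put $c'=c\alpha$, $C=2/c'$ and $D=\lfloor c'\rho\log L\rfloor\ge\log L$.

The rare labels have total prior at most $1/(\alpha\rho)\le c\log L/D$. For large $L$, we also have $\max_y\pi_y\le1/(\alpha L)\le L^{-\beta/2}/D$.

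Let $\mathcal T$ contain all but $\lceil L^{\beta/4}\rceil$ of the rare labels. For large $L$, $(1-\alpha)T/L\ge1-2\alpha$. Theorem 3 now gives the claims, with $h(\pi_y)=(1-\tau)\log\pi_y$ for post-hoc adjustment. ∎

### A.6 Proof of Theorem 6

**The construction.** Let $m=D+1$, and let $\lambda$ be the weight of $\mathcal T$. For small $c$, we have $\lambda\le1/2$. Greedily partition the other labels into $m$ blocks, each of weight at least $1/(4m)$.

Let $\nu$ be the uniform distribution on instances $x=(u,t)\in[0,1]^m\times\mathcal T$. With respect to $\nu$, give label $y$ the density
$$h_y(x)=\frac{e^{u_i}}{e-1}\in[\tfrac12,2]\quad(y\text{ in block }i),\qquad h_y(x)=T\,\mathbf 1\{t=y\}\quad(y\in\mathcal T).$$
Predicting $t$ has balanced accuracy $T/L$, which proves (a). Any classifier has balanced accuracy at most $(2+T\nu(\hat y=t))/L$.

**The representation is nearly determined by $u$.** With $I=\sum_y\delta_y\mathbb E[r_y\log r_y]$, we have
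$$I-J(\theta)=\sum_y\delta_y\,\mathbb E\big[r_y\log r_y-r_y\theta_y+e^{\theta_y}-r_y\big].\tag{16}$$
Every summand is non-negative. For $y\notin\mathcal T$, the summand equals $\delta_y\mathbb E_\nu[h_y\psi(\theta_y-\log r_y)]$.

Fix a label $o$ in block $1$. Take $\theta_y=\log r_y$ outside $\mathcal T$, and $\theta_y=\log r_o$ on $\mathcal T$. These logits are admissible at width $D$, with features $u_i-u_1$ for $2\le i\le m$. For them, (16) equals
$$\sum_{y\in\mathcal T}\delta_y\,\mathrm{KL}(P_y\|P_o)\le\lambda\log(2T)\le\frac{2c}D.$$
So for any $\zeta$-minimiser $f$ with $\zeta\le c/D$, the value of (16) at $\theta^f$ is at most $3c/D$.

Let $\bar f_i$ and $\xi_i$ be the $\delta$-weighted averages over block $i$ of $f_y$ and of $\theta^f_y-\log r_y$, respectively. Jensen's inequality, $h_y\ge1/2$ and the lower bound on the block weights give
$$\sum_{i=1}^m\mathbb E_\nu\psi(\xi_i)\le8m\cdot\frac{3c}D\le48c.$$
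Since $\psi(z)\ge\min\{z^2,1\}/3$, we get $\mathbb E_\nu\min\{\|\xi\|_2^2,1\}\le144c$. With $s=c^{1/3}$, Markov's inequality gives $\nu(\|\xi\|_2>s)\le144s$.

Let $\Pi$ be the orthogonal projection onto the $D$-dimensional space $H=\mathbf 1^\perp\subset\mathbb R^m$, and put $z(x)=\Pi\bar f(x)$. The difference $\xi_i-(\bar f_i-u_i)$ does not depend on $i$, so $z-\Pi u=\Pi\xi$. Thus
$$\nu\big(\|z(x)-\Pi u\|_2>s\big)\le144s.\tag{17}$$

**No affine scorer can recover $t$.** We use Ball's theorem (1986): every hyperplane section of the unit cube in $\mathbb R^m$ has $(m-1)$-dimensional volume at most $\sqrt2$. It implies that $\Pi u$ lies within distance $s$ of any given affine hyperplane of $H$ with probability at most $2\sqrt2\,s\le3s$.

Now $z$ is an affine function of $\Phi\in\mathbb R^D$. If this affine map were singular, $z$ would lie in a hyperplane of $H$. Then (17) would give $1-144s\le3s$, which is false for small $c$. So the map is invertible, and every scorer affine in $\Phi$ is affine in $z$.

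The decision regions $\mathcal C_y\subset H$ of such a scorer are disjoint convex sets. For $y\in\mathcal T$, let $A_y$ be the event that $\Pi u$ is within distance $s$ of $\mathcal C_y$. Two non-empty disjoint convex sets are weakly separated by a hyperplane, and a point within $s$ of both is within $s$ of that hyperplane. Hence $\nu(A_y\cap A_{y'})\le3s$ for $y\ne y'$, and
$$\Big(\frac1T\sum_{y\in\mathcal T}\nu(A_y)\Big)^2\le\mathbb E_\nu\Big(\frac1T\sum_{y\in\mathcal T}\mathbf 1_{A_y}\Big)^2\le\frac1T+3s.$$
Under $\nu$, the label $t$ is independent of $u$. Together with (17), this gives $\nu(\hat y=t)\le144s+\sqrt{c+3s}$. The balanced accuracy is therefore at most
$$\big(2c+144s+\sqrt{c+3s}\big)\frac TL,$$
which is at most $\alpha T/L$ for small $c$. ∎

### A.7 Proof of Proposition 7

Put $\gamma=2\sqrt{\log L/D}$, and draw $g_1,\dots,g_L$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, each pair has $|g_y^\top g_{y'}|>\gamma$ with probability at most $2L^{-2}$. There are fewer than $L^2/2$ pairs, so some draw has $|g_y^\top g_{y'}|\le\gamma$ for all $y\ne y'$. Fix such a draw, and set $w_y=g_y/\delta_y$.

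As a function of $\Phi(x)$, the integrand of $R$ with respect to $\mu$ has gradient
$$\nabla(x)=\sum_y\delta_y(\hat r_y-r_y)w_y=\sum_y(\hat r_y-r_y)g_y.$$
Its Hessian has norm at most $\Lambda=\max_y\|w_y\|_2^2$. Replacing $\Phi$ by $\Phi-\nabla/\Lambda$ therefore lowers $R$ by at least $\mathbb E\|\nabla\|_2^2/(2\Lambda)$. Hence $\mathbb E\|\nabla\|_2=o(1)$.

Taking the inner product of $\nabla$ with each $g_y$ gives
$$\|r-\hat r\|_\infty\le\|\nabla\|_2+\gamma\|r-\hat r\|_1.$$
The argument for Lemma 1(b) changes only the biases, so it still gives $\mathbb E\hat r_y=1+o(1)$. Thus $\mathbb E\|r-\hat r\|_1\le2L+o(1)$, and (3) bounds the regret by $4\gamma+o(1)$. ∎
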